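# Identification of typical acyclic genetic networks by a sublinear number of single gene disruptions and overexpressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case, an acyclic boolean network with $n$ genes and indegree $D$ can be identified only with $\Theta(n^D)$ experiments of bounded cost. This paper treats random acyclic networks with uniform or scale-free wiring, and shows that the number of experiments has a phase transition in the average sensitivity $\lambda$ of the regulation rules. For uniform wiring, if $\lambda>1$ and a non-freezing condition holds, then $n^{1/\lambda+o(1)}$ experiments on single genes identify all but $o(n)$ rules without any false positive. This exponent is optimal, and it is about $2/D$ for uniformly random rules. If the earliest genes of the hierarchy are known, $O(\log n)$ experiments identify any fixed fraction, less than 1, of the rules. If $\lambda<1$, identifying almost all rules takes $\Omega(n^2)$ experiments, and $\Theta(n^D)$ when AND nodes occur.

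*Keywords:* Genetic network; Boolean network; Gene disruption; Average case analysis; Phase transition

## 1. Introduction

A genetic network can be probed by disrupting or overexpressing a few genes and then measuring the expression of all genes. Akutsu, Kuhara, Maruyama and Miyano [1] formalized this task for boolean networks with $n$ genes and indegree at most $D$. They proved that, if each experiment involves a bounded number of genes, even acyclic networks take $\Theta(n^D)$ experiments in the worst case. Since this is out of reach for a genome, they proposed to find as much of the network as possible with $O(n)$ experiments and without false edges. They gave a heuristic for this purpose, with no guarantee on the amount found.

This paper determines what can be achieved for typical acyclic networks, with the experiments and observations of [1] unchanged. The answer depends on the average sensitivity $\lambda$ of the rules. For $\lambda<1$, a typical network can be as hard as the worst one. For $\lambda>1$ and rules that do not freeze, almost the whole network is identified although almost no gene is ever perturbed, and we find the optimal exponent of the number of experiments. For uniform wiring and uniformly random rules, it is $5/6$ when $D=2$, $109/171$ when $D=3$, and $(2+o(1))/D$ as $D$ grows. Thus a large indegree, which makes the worst case harder, makes the typical case easier.

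The closest earlier theorem is due to Akutsu, Miyano and Kuhara [2], who explained computational experiments of Liang et al. [10]. It says that $O(\log n)$ state transitions identify a network if the input patterns are uniformly random. Imposing such patterns directly means perturbing $\Theta(n)$ genes at once. Here the network has to produce the patterns itself. Ideker, Thorsson and Karp [7] studied perturbation strategies on random acyclic boolean networks by simulation. Average case bounds are also known for probabilistic causal models [8], but there an experiment yields a whole distribution rather than one pattern.

The distinction between ordered ($\lambda<1$) and chaotic ($\lambda>1$) networks goes back to Kauffman [9] and to Derrida and Pomeau [5], whose recursion for the spread of a perturbation we use. Rigorous results on this transition [11,13] concern dynamics rather than identification.

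An example shows the mechanism. Let $c=a\wedge a'$, where $a$ and $a'$ are normally silent. Overexpressing one of them has no effect on $c$, and this is the source of the lower bound in [1]. If $\lambda>1$, however, a change in one early gene reaches a constant fraction of all genes, and it may well switch on both $a$ and $a'$. The difficulty is that the resulting patterns are far from uniformly random, since they obey the rules of the network. We must show that, at a typical gene, they obey none of the $\Theta(n^D)$ competing rules. The main tool is a bound on high moments of random formulas (Proposition 6). It is a quantitative relative of Savický's theorem [12] on the uniformity of randomly grown formulas.

Table 1 lists the results. The exponent $\alpha$ is defined in Section 2 and equals $1/\lambda$ for uniform wiring and $\lambda>1$.

**Table 1.** Number of experiments of bounded cost for acyclic networks, where $\varepsilon>0$ is a small constant

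| Networks | Genes identified | Experiments |
|---|---|---|
| Worst case [1] | $n$ | $\Theta(n^D)$ |
| Random, $\lambda<1$ | $(1-\varepsilon)n$ | $\Omega(n^2)$; $\Theta(n^D)$ with AND or OR nodes |
| Random, $\lambda\le1$ | $\Omega(n)$ | at least $n^{1-o(1)}$ |
| Random, $\lambda>1$ | $\Omega(n)$ | $n^{\alpha+o(1)}$ |
| Random, $\lambda>1$, non-freezing | $n-o(n)$ | $n^{\alpha+o(1)}$ |
| The same, earliest genes known | $(1-\varepsilon)n$ | $\Theta(\log n)$ |

## 2. A random model of an acyclic genetic network

States are written as $+1$ (expressed) and $-1$. As in [1], an *experiment* forces some genes to given states, and its *cost* is the number of these *perturbed* genes. In an acyclic network the rules determine the remaining states, and all states are observed. The *native state* is the state without perturbation. The *flip* of a gene $s$ is the experiment of cost 1 that forces $s$ to the opposite of its native state. Its result is denoted by $x^s$. A strategy *identifies* a gene if it outputs its inputs and its rule correctly.

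Fix $D\ge2$, a number $0<b\le1$, and a distribution $\pi$ on the functions $g:\{\pm1\}^D\to\{\pm1\}$ that depend on all their arguments. We assume that some function in the support of $\pi$ has nonzero mean. Let $\omega_t$ be the distribution on $[t]=\{1,\dots,t\}$ with $\omega_t([s])=(s/t)^b$.

The genes occupy positions $1,\dots,n$, and gene 1 is constant. Each gene $t\ge2$ has a function $g_t\sim\pi$ and $D$ *slots*. Slot $i$ points to a gene $u_i\sim\omega_{t-1}$ and has a uniform sign $\sigma_i$. All these choices are independent, and the rule of $t$ is
$$x_t=g_t(\sigma_1x_{u_1},\dots,\sigma_Dx_{u_D}).$$
A strategy sees the genes under uniformly random names, so it does not know their positions.

The *wiring graph* has an edge $u_i\to t$ for each slot. It is a scaled attachment random circuit [3]. The case $b=1$ is uniform wiring. For $b<1$ the outdegrees follow a power law, as reported for yeast [6]. Children, ancestors and descendants refer to this graph, and $Q_t=\{t,u_1,\dots,u_D\}$ is the *family* of $t$. Two slots of $t$ coincide with probability $O(t^{-b})$. Otherwise $t$ has exactly $D$ inputs.

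Constants may depend on $D$, $b$ and $\pi$, and "w.h.p." means with probability $1-o(1)$. We omit inessential rounding. Put $\eta_t=\omega_t(t)$. Then $\eta_t=b/t+O(t^{-2})$ and
$$\omega_t=(1-\eta_t)\omega_{t-1}+\eta_t\delta_t,\qquad b/t\le\eta_t\le\omega_t(s)\le1/s\quad(s\le t).\tag{1}$$
In particular, $\prod_{s<j\le t}(1+a\eta_j)=\Theta((t/s)^{ab})$ for constant $a$, provided that the factors are positive. Also, $\omega_t$ conditioned on $[s]$ is $\omega_s$.

We identify $g$ with its multilinear extension $\sum_S\hat g(S)\prod_{i\in S}x_i$, and define
$$\Psi(x)=\mathbb E_{g\sim\pi}\sum_S\hat g(S)^2x^{|S|},\qquad\lambda=\Psi'(1).$$
Thus $\Psi(0)>0$ and $\Psi(1)=1$. The *average sensitivity* $\lambda$ is the expected number of arguments whose negation changes $g$ at a uniformly random point. Let
$$\alpha=\frac1{1+b(\lambda-1)}\quad\text{if }\lambda>1,\qquad\alpha=1\quad\text{otherwise}.$$

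Compare two given experiments. Let $I_t$ indicate that their results differ at $t$, and let $d_t=\sum_{s\le t}\omega_t(s)I_s$. Suppose that neither perturbs $t$, and condition on the genes before $t$. The two values carried by a slot of $t$ are uniform with correlation $1-2d_{t-1}$, independently for different slots. Hence
$$d_t=(1-\eta_t)d_{t-1}+\eta_tI_t,\qquad\mathbb E[I_t\mid\text{genes before }t]=\Phi(d_{t-1}),\tag{2}$$
where $\Phi(d)=(1-\Psi(1-2d))/2$. We have $\Phi'(0)=\lambda$, $\Phi(d)\le\lambda d$ and $\Phi(d)\le1-\Psi(0)$. We write $X_t=I_t-\mathbb E[I_t\mid\text{genes before }t]$.

Finally, fix each argument of $g\sim\pi$ independently with probability $z$ to a uniform value, and let $\phi(z)$ be the probability that $g$ becomes constant. We call $\pi$ *non-freezing* if $\phi(z)\ne z$ for $0<z<1$. Section 6 shows that uniformly random rules have this property.

## 3. Lower bounds of the number of experiments

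Both bounds hold for adaptive randomized strategies.

### 3.1. A general bound

**Theorem 1.** *Let $0<\beta<\alpha$. A strategy that perturbs at most $n^\beta$ different genes in total identifies $o(n)$ genes in expectation, whatever the number and the cost of its experiments.*

**Proof.** For a set $S$ of positions, define $\Delta(S)$ by going through $t=1,\dots,n$. Put $t$ into $\Delta(S)$ in each of the following cases:

- $t\in S$;
- at least two slots of $t$ point into $\Delta(S)$;
- exactly one does, and negating that argument changes the native value of $g_t$.

The map $\Delta$ is monotone. By induction, an experiment that perturbs only genes in $\Delta(S)$ leaves all other genes in their native states.

We give the strategy the whole network in terms of positions, and the native state of every name. Whenever it perturbs a name whose position is undisclosed, we add that position to $S$ and disclose the names of all genes in $\Delta(S)$. This information determines the results of the experiments. Given this information, the other names are matched uniformly to the other positions, subject to their native states.

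Let $S'$ consist of the first $m=2^{D+3}n^\beta$ terms of a sequence of independent uniform positions. We claim that $|\Delta(S')|=o(n)$ w.h.p. Choose $\lambda'>\max(\lambda,1)$ such that $\mu=b(\lambda'-1)$ satisfies $\beta(1+\mu)<1$. Condition on $S'$ and put $w_t=\omega_t(\Delta(S'))$. Because of the signs, the native argument vector of $t$ is uniform and independent of the targets of its slots. So a gene $t\notin S'$ joins $\Delta(S')$ with conditional probability at most $\lambda w_{t-1}+D^2w_{t-1}^2$.

Fix $0<w\le(\lambda'-\lambda)/D^2$, and let $\bar w_t$ be the process stopped when it first exceeds $w$. Then
$$\mathbb E\bar w_t\le(1+(\lambda'-1)\eta_t)\,\mathbb E\bar w_{t-1}+\eta_t\mathbf 1[t\in S'].$$
Therefore $\Pr[\max_tw_t>w\mid S']=O(\sum_{s\in S'}s^{-1}(n/s)^\mu)$. W.h.p. all elements of $S'$ exceed $n/(m\log n)$, and such elements contribute $O((m/n)(m\log n)^\mu)=o(1)$ to the expectation of the sum. Thus $\max_tw_t\to0$ in probability. The claim follows from $\mathbb E|\Delta(S')|\le m+D\sum_t\mathbb Ew_t$.

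W.h.p. each native state is taken by at least $2^{-D-1}n$ genes. We may generate the position of a newly perturbed name by reading the random sequence up to the next undisclosed position with the right native state. While $o(n)$ positions are disclosed, each term is suitable with probability at least $2^{-D-2}$. Hence w.h.p. $S\subseteq S'$, and only $o(n)$ names are ever disclosed.

By the Chernoff bound, w.h.p. every gene has $o(n)$ children, and $o(n)$ genes have constant rules. Consider the output for an undisclosed name $v$. It is either a constant rule or a rule with some input $u$. Even given the position of $u$, the position of $v$ is uniform among $\Omega(n)$ possibilities. So the output is correct with probability $o(1)$. ∎

### 3.2. Ordered case

Let $D_0$ be the largest number for which there are $g$ in the support of $\pi$ and a point $z$ such that changing fewer than $D_0$ arguments of $z$ never changes $g$. If $\lambda<1$ then $D_0\ge2$. If the support contains an AND or an OR of literals, then $D_0=D$.

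**Theorem 2.** *Let $\lambda<1$. For every $C$ there is $\varepsilon>0$ such that, for large $n$, every strategy with at most $\varepsilon n^{D_0}$ experiments of cost at most $C$ fails to identify at least $\varepsilon n$ genes in expectation. This holds even if the positions are known.*

**Proof.** Compare a fixed experiment with the native state. By (2),
$$d_t\le(1-(1-\lambda)\eta_t)d_{t-1}+\eta_tX_t+\eta_t\mathbf 1[t\text{ is perturbed}].$$
Iterate this from $\sqrt n$ to $n/2$. The squared coefficients of the $X_t$ sum to $O(n^{-1/2})$. By Azuma's inequality, $d_{n/2}=O(n^{-b(1-\lambda)/2}+n^{-1/8})$ except with probability $\exp(-\Omega(n^{1/4}))$. Choose an integer $J$ so large that $\nu=\frac43 2^{-J}$ is less than both $b(1-\lambda)/2$ and $1/8$. Then w.h.p. all $O(n^C)$ experiments have $d_{n/2}=O(n^{-\nu})$.

Let $L_0=[n/2]$, and divide the other positions into $J+1$ equal consecutive blocks. Take $g$ and $z$ from the definition of $D_0$. Let $L_j$ consist of the genes of block $j$ that have function $g$, native argument vector $z$, and all slots in $L_{j-1}$. By the Chernoff bound, w.h.p. $|L_j|=\Omega(n)$ for all $j$.

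An unperturbed gene of $L_j$ changes only if at least two of its slots point to changed genes of $L_{j-1}$. Given the earlier blocks, if one slot does so with probability at most $p$, then the number of changed genes of $L_j$ is dominated by $C+\mathrm{Bin}(n,D^2p^2)$. By induction this number is $O(n^{1-2^j\nu})$ for $1\le j<J$, except with superpolynomially small probability. For $j=J$ it is dominated by $C+\mathrm{Bin}(n,O(n^{-4/3}))$, which exceeds a large constant with probability $o(n^{-C})$. Thus w.h.p. every experiment changes only $O(1)$ genes of $L_J$.

Assume this event and $|L_J|=\Omega(n)$. Fix $c$ in the last block, and condition on $c\in L_{J+1}$ and on the choices of all other genes. The slots of $c$ are independent, and each hits any given gene with probability $O(1/n)$. Run the strategy on the network in which $c$ is replaced by the constant $g(z)$. This run is independent of the slots of $c$, so its output for $c$ is correct with probability $o(1)$. Each of its experiments has a different result in the true network with probability $O(n^{-D_0})$. For small $\varepsilon$, the true run therefore fails on $c$ with probability at least $1/2$. Summing over $c$ proves the theorem. ∎

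Note that for $D_0=D$ this matches the worst case upper bound $O(n^D)$ of [1, Theorem 7].

## 4. A strategy without false positives

Suppose that the results of some experiments are given. For a gene $c$, we use only the results in which $c$ is not perturbed. A set $T$ with $c\notin T$ and $|T|\le D$ is a *candidate* for $c$ if any two of these results that agree on $T$ also agree at $c$. This is the consistency test of [2,10]. We use the following procedure.

1. List the candidates for every gene.
2. While some unsettled gene $c$ has exactly one remaining candidate $T$, *settle* it as follows. Output the edges from $T$ to $c$. Output the rule too if all patterns on $T$ have been observed. For each $u\in T$, delete $(T\cup\{c\})\setminus\{u\}$ from the candidates for $u$.

The procedure runs in polynomial time. Call $c$ *clear* if its slots are distinct, all $2^D$ patterns of its inputs have been observed, and $T\cup\{c\}$ is a family for each candidate $T$. A clear gene stays clear when experiments are added.

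**Proposition 3.** *On every acyclic network of indegree at most $D$, all outputs of the procedure are correct. If $c$ and all its descendants are clear, then $c$ is identified.*

**Proof.** The true input set of each gene is initially a candidate. If all outputs so far are correct, a set deleted for $u$ contains a child of $u$, so it is not the input set of $u$. Hence the next output is correct too.

For the second statement, use induction from the later genes. Every false candidate for $c$ is $Q_t\setminus\{c\}$ for a child $t$, and it is deleted when $t$ is settled. ∎

## 5. Upper bounds in the chaotic case

Throughout this section, $\lambda>1$ and $0<\gamma<1-\alpha$.

### 5.1. Spreading of a flip

We first show that flips of different early genes lead to very different states.

**Proposition 4.** *There are constants $0<\rho<1$, $0<\theta_*<1-\gamma$ and $0<\nu<\gamma$ with the following property. Let $E\subseteq[n^\gamma]$ have $M=n^\nu$ elements, and let $n^{1-\theta_*}\le\ell\le n$. Then w.h.p. all distinct $s,s'\in E$ satisfy*
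$$\Big|\sum_{u\le\ell}\omega_\ell(u)\,x^s_ux^{s'}_u\Big|\le\rho.$$

**Proof.** Choose $1<\lambda'<\lambda$ and $\theta_*>0$ such that $\mu=b(\lambda'-1)$ satisfies $\gamma(1+\mu)<(1-\theta_*)\mu$. Choose $d_*>0$ with $\Phi(d)\ge\lambda'd$ on $[0,d_*]$. Apply (2) to the flips of $s<s'$, starting at $t_0=n^\gamma$. Since $I_s=1$, we have $Y_t:=d_t/\eta_t\ge1$ by (1). Moreover,
$$Y_t=v_tY_{t-1}+I_t,\qquad v_t=\frac{\omega_t(t-1)}{\omega_t(t)}\ge1,\qquad\prod_{t_0<t\le\ell}v_t=\Theta((\ell/t_0)^{1-b}).$$

For $y,v\ge1$, the function $h(y)=(y-3/4)^{-1/2}$ satisfies
$$h(vy)\le v^{-1/2}h(y),\qquad h(y+1)\le\Big(1-\frac1{2y}\Big)h(y).$$
If $d_{t-1}\le d_*$, then $I_t=1$ with conditional probability at least $\lambda'\eta_tv_tY_{t-1}$. So the conditional mean of $h(Y_t)$ is at most $v_t^{-1/2}(1-\lambda'\eta_t/2)h(Y_{t-1})$.

Let $\mathcal A$ be the event that $d_t\le d_*$ throughout $[t_0,\ell]$. We obtain $\mathbb E[h(Y_\ell)\mathbf 1_{\mathcal A}]=O((t_0/\ell)^{(1+\mu)/2})$. Since $h(Y_\ell)\ge(b/\ell)^{1/2}$, it follows that
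$$\Pr[\mathcal A]=O(t_0^{(1+\mu)/2}\ell^{-\mu/2})=O(n^{-3\nu})$$
for a small $\nu>0$.

By Azuma's inequality, except with superpolynomially small probability, the sums of $\eta_tX_t$ and of $\omega_\ell(t)X_t$ over all intervals in $(t_0,\ell]$ are at most $t_0^{-1/4}$ in absolute value. Assume this, and assume that $\mathcal A$ fails. After the last time at which $d_t>d_*$, all increments of $d_t$ but the first are at least $\eta_tX_t$. Hence $d_\ell\ge d_*-o(1)$. Also,
$$d_\ell\le(t_0/\ell)^b+\max\Phi+o(1)\le1-\Psi(0)+o(1).$$
The sum in the statement is $1-2d_\ell$. A union bound over the $M^2$ pairs completes the proof. ∎

### 5.2. Random formulas

Fix a *cutoff* $\ell$. Suppose that a gene $t>\ell$ and its ancestors later than $\ell$ span a tree. Then its state is a read-once formula in the signed values carried by the slots of this tree that point into $[\ell]$, with one variable for each such slot. We call it the *formula of $t$*.

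Let $F_t$ be the random formula obtained by the same expansion when every occurrence of a position receives fresh independent choices. For $t\le\ell$, let $F_t$ be a single variable. An outcome that repeats no position later than $\ell$ has the same probability in both constructions. Thus the probability that $F_t$ has a property bounds the probability that gene $t$ has a formula with that property.

Let $\mathcal F_t$ be the law of $F_u$ for $u\sim\omega_t$. For $t>\ell$, up to negation of variables,
$$\mathcal F_t=(1-\eta_t)\mathcal F_{t-1}+\eta_t\,\mathrm{Law}\big(g(\sigma_1G_1,\dots,\sigma_DG_D)\big),\tag{3}$$
where the $G_i\sim\mathcal F_{t-1}$ are independent and have disjoint variables. Let $p(F)$ be the mean of $F$ on uniform inputs.

Since $\Psi$ is convex on $[0,1]$, $\Psi(0)>0$ and $\Psi'(1)>1$, it has a unique fixed point $q\in(0,1)$. Moreover $\Psi'(q)<1$, and $\Psi(x)<x$ on $(q,1)$.

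**Proposition 5.** *There is a random variable $P\in[-1,1]$ with $\mathbb EP^2=q$ and $\Pr[0<|P|<1]>0$ such that, for $F\sim\mathcal F_t$, $|p(F)|$ converges in law to $|P|$ as $t/\ell\to\infty$. If $\pi$ is non-freezing, then $|P|<1$ almost surely.*

**Proof.** The symmetric laws on $[-1,1]$ with second moment $q$ form a compact convex set. It is preserved by the continuous map that sends the law of independent $P_1,\dots,P_D$ to that of $\sigma g(P_1,\dots,P_D)$, where $\sigma$ is a uniform sign. By the Schauder–Tychonoff theorem there is a fixed law. Let $P$ have this law.

If $P$ took only the values $0,\pm1$, it would be $0$ with probability $1-q>0$. It would then also take a value $\hat g(\emptyset)\notin\{0,\pm1\}$, a contradiction. Next, $|g(P_1,\dots,P_D)|=1$ exactly when the arguments equal to $\pm1$ make $g$ constant. So $z=\Pr[|P|=1]\le q$ satisfies $\phi(z)=z$, and $z=0$ in the non-freezing case.

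By (3), $q_t=\mathbb Ep(F)^2$ satisfies
$$q_t=(1-\eta_t)q_{t-1}+\eta_t\Psi(q_{t-1}),\qquad q_\ell=0.\tag{4}$$
Hence $0\le q-q_t\le\prod_{\ell<j\le t}(1-(1-\Psi'(q))\eta_j)\to0$.

Substitute independent copies of $P$ for the variables of $F$, and call the result $P'$. By induction, $|P'|$ has the law of $|P|$. By multilinearity, $\mathbb E[P'\mid F]=p(F)$. Thus $\mathbb E(P'-p(F))^2=q-q_t\to0$. ∎

Random assignments $y^1,\dots,y^r$ to the variables of $F$ are *admissible* if the vectors $(y^1_a,\dots,y^r_a)$ are independent for different variables $a$, each $y^j_a$ is uniform, and $|\mathbb Ey^i_ay^j_a|\le\rho$ for $i\ne j$. Define
$$m_r(F)=\sup\Big|\mathbb E\prod_{j=1}^r\big(F(y^j)-p(F)\big)\Big|,$$
where the supremum is over admissible assignments. Then $m_0=1$, $m_1=0$ and $m_r\le2^r$. Negating a variable changes neither $p$ nor $m_r$.

It is essential that the exponent in the next bound does not depend on $r$.

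**Proposition 6.** *There is $0<\zeta\le b$ such that, for every fixed $r\ge2$ and all $t\ge\ell$,*
$$a_r(t):=\mathbb E_{F\sim\mathcal F_t}\,m_r(F)^{2/r}=O((\ell/t)^\zeta).$$

**Proof.** Since $\Pr[0<|P|<1]>0$, we can fix $a_*$ with
$$\max\big\{\rho-q,\ \mathbb E(1-|P|)^{4/3}(1+|P|)^{2/3}\big\}<a_*<\mathbb E(1-P^2)=1-q.$$
Put $\kappa=(\Psi(q+a_*)-q)/a_*<1$ and $\zeta=b(1-\kappa)/3$. We use induction on $r$, starting from $a_1=0$. Limits are taken as $t/\ell\to\infty$.

First we show that $\limsup a_r<a_*$. For $r=2$,
$$m_2(F)\le\sum_S\hat F(S)^2\rho^{|S|}-p(F)^2.$$
The expectation of the sum obeys recursion (4) with initial value $\rho$, so it never exceeds $\max(\rho,q)$. This settles $r=2$.

For $r\ge3$, assume by symmetry that $p=p(F)\ge0$, and put $z_j=F(y^j)-p$. The products
$$\prod_{j=1}^r(1-p-z_j)\qquad\text{and}\qquad(1+p+z_1)\prod_{j=2}^r(1-p-z_j)$$
are nonnegative, and they contain $z_1\cdots z_r$ with opposite signs. Expanding their expectations gives
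$$m_r(F)\le(1+|p|)(1-|p|)^{r-1}+O\big(\max_{2\le s<r}m_s(F)\big).$$
The $(2/r)$th power of the first term is at most $(1-|p|)^{4/3}(1+|p|)^{2/3}$. Proposition 5 and the induction hypothesis now give $\limsup a_r<a_*$.

Next let $F=g(\sigma_1G_1,\dots,\sigma_DG_D)$ as in (3), and put $p_i=\sigma_ip(G_i)$. Then
$$F-p(F)=\sum_{S\ne\emptyset}g_S\prod_{i\in S}(\sigma_iG_i-p_i),$$
where $g_S$ is the partial derivative of $g$ in the variables of $S$ at $(p_1,\dots,p_D)$. It satisfies $|g_S|\le1$ and depends only on the $p_i$ with $i\notin S$. Multiplying $r$ such expansions gives
$$m_r(F)\le\sum_{S_1,\dots,S_r\ne\emptyset}\ \prod_{j=1}^r|g_{S_j}|\prod_{i=1}^Dm_{r_i}(G_i),\qquad r_i=|\{j:i\in S_j\}|.$$
Raise this to the power $2/r$, which is subadditive, and take expectations. Below, $a_s$ means $a_s(t-1)$.

By independence and the random signs, the terms with $S_1=\dots=S_r$ contribute
$$\sum_{S\ne\emptyset}\sum_{U\supseteq S}\mathbb E\hat g(U)^2\,q_{t-1}^{|U\setminus S|}a_r^{|S|}=\Psi(q_{t-1}+a_r)-\Psi(q_{t-1}).$$
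By convexity, this is at most $\kappa a_r$ once $a_r\le a_*$.

In every other term, some $r_i$ lies strictly between $0$ and $r$, and $\sum_ir_i\ge r$. By Jensen's inequality, the term contributes at most $\prod_{i:r_i>0}a_{r_i}^{r_i/r}$. By induction this is $o(1)a_r$ if some $r_i$ equals $r$, and $O((\ell/t)^\zeta)$ otherwise. So, when $t/\ell$ exceeds a constant depending on $r$, (3) yields
$$a_r(t)\le\big(1-\tfrac12(1-\kappa)\eta_t\big)a_r(t-1)+O\big(\eta_t(\ell/t)^\zeta\big).$$
Since $a_r\le4$ and $\zeta<b(1-\kappa)/2$, iteration gives the bound. ∎

**Proposition 7.** *Let $R$ be a fixed even number, and let $F$ be a formula with $m_r(F)\le\tau^r$ for all $r\le R$, where $0<\tau\le1$. Let $y^1,\dots,y^M$ be admissible, with $M\ge\tau^{-2}$. For any fixed $Z_1,\dots,Z_M\in[-1,1]$,*
$$\Pr\Big[\Big|\frac1M\sum_jZ_j\big(F(y^j)-p(F)\big)\Big|>\tau^{1/2}\Big]=O(\tau^{R/2}).$$

**Proof.** Expand the $R$th moment of the average. Each power of $F(y^j)-p(F)$ is an affine function of it with bounded coefficients. So a tuple in which exactly $s$ indices occur once contributes $O(\max_{s\le r\le R}m_r(F))=O(\tau^s)$. Such tuples form a fraction $O(M^{-(R-s)/2})=O(\tau^{R-s})$ of all tuples. The moment is therefore $O(\tau^R)$, and Markov's inequality applies. ∎

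### 5.3. Local structure of the wiring

Paths, distances and components now ignore directions. A *piece* of a walk is a subwalk whose positions are monotone. Let $N_R(c)$ be the ball of radius $R$ around $c$. Let $\mathrm{An}_\ell(A)$ consist of the genes later than $\ell$ that belong to $A$ or are ancestors of a member of $A$. We also regard this set as an induced subgraph.

**Proposition 8.**

(i) *For $c>\ell$ and fixed $K$, the expected number of paths from $c$ within $(\ell,n]$ that have at most $K$ pieces is $O((n/\ell)^{3DK})$.*

(ii) *For all $R$ and $\varepsilon>0$ there is $k$ such that, with probability at least $1-\varepsilon$, a uniformly random gene $c$ has at most $k$ descendants, $|N_R(c)|\le k$, and $N_R(c)\subseteq(n/k,n]$.*

(iii) *Given $k$, let $\theta>0$ be small enough, and let $c>\ell=n^{1-\theta}$. W.h.p., for all sets $A\ni c$ of size at most $k$, the component of $c$ in $\mathrm{An}_\ell(A)$ is a tree.*

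**Proof.** A *trail* is a walk that uses no slot twice. Give a trail of length $j$ the weight $2^j$. An edge whose earlier end is $s$ can use $D$ slots, and each points to $s$ with probability at most $1/s$. The pieces that leave a given gene towards earlier positions therefore contribute a factor at most
$$\prod_{\ell<s\le n}(1+2D/s)\le(n/\ell)^{2D}$$
to the expected weight. In the other direction, shifting the product by one term costs at most a further factor $n/\ell$. So the trails from $c$ with at most $K$ pieces have expected total weight $O((n/\ell)^{3DK})$. This proves (i).

For (ii), apply (i) with $\ell=xn$ for a constant $x$. For $c>xn$, it bounds the expected number of descendants and the expected size of every ball taken within $(xn,n]$. Given the graph on $(xn,n]$, each slot that leaves it points into $[x'n]$ with probability $(x'/x)^b$. Taking $x'$ much smaller than $x$ gives (ii) by induction on $R$.

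For (iii), let each gene of $\mathrm{An}_\ell(A)\setminus A$ keep one edge to a child in $\mathrm{An}_\ell(A)$. This gives a spanning forest with at most $k$ trees, in which every path has at most two pieces. If the component of $c$ has a cycle, at most $k$ further edges connect its trees and close a cycle. Hence some trail from $c$ with at most $3k+2$ pieces ends at a gene that it has already visited.

A trail of length $j$ can be closed in this way by one more edge with probability at most $Dj/\ell$. So the expected number of such trails is $O((n/\ell)^{3D(3k+2)}/\ell)$, which is $o(1)$ for small $\theta$. ∎

### 5.4. Exclusion of false candidates

Fix a set $E$ as in Proposition 4. Call a gene $c\notin E$ with distinct slots *$\xi$-exposed* if the results $x^e$, $e\in E$, have the following two properties.

- Each pattern of the inputs of $c$ occurs at least $\xi M$ times.
- If $c\notin T$, $|T|\le D$, and $T\cup\{c\}$ is not a family, then every function of $x^e_T$ differs from $x^e_c$ at least $\xi M$ times.

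**Proposition 9.** *Let $\pi$ be non-freezing. For every $\varepsilon>0$ there is $\xi>0$ such that, for large $n$ and every $E$, a uniformly random gene $c$ is $\xi$-exposed with probability at least $1-\varepsilon$.*

**Proof.** We compare the results with an idealized random state, and then analyse that state on a tree.

*Step 1: typical genes.* Take $k$ from Proposition 8(ii) for radius 8 and error $\varepsilon/3$. Choose $\theta\le\min(\theta_*,\nu)$ small enough for Proposition 8(iii) with sets of size $k+D$. For a large constant $\Lambda\ge2$, put
$$\theta_j=\theta\Lambda^{j-D-1},\qquad\ell_j=n^{1-\theta_j},\qquad\tau_j=n^{-\zeta\theta_j/8}\qquad(0\le j\le D+1).$$
For $j\ge1$, *window* $j$ is the interval $(\ell_j,\ell_{j-1}]$. Fix an even $R$ with $\tau_1^{R/2}\le n^{-D-2}$.

Let $B$ be the ball of radius 3 around $c$ taken within $(\ell_0,n]$. Let $\partial B$ be the set of genes outside $B$ to which slots of $B$ point. Let $W_j$ be the set of genes in $[\ell_{j-1}]$ to which slots of $\mathrm{An}_{\ell_{j-1}}(B)$ point. We require the following.

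(a) $|N_8(c)|\le k$ and $N_8(c)\subseteq(n/k,n]$. In particular, $B=N_3(c)$.

(b) The conclusion of Proposition 8(iii) holds at $\ell_{D+1}$, and that of Proposition 4 holds at every $\ell_j$.

(c) For each $j\ge1$, the set $W_j$ lies in window $j$ and has size at most $\tau_j^{-1/4}$. At cutoff $\ell_j$, each of its members has a formula with $m_r\le\tau_j^r$ for all $r\le R$.

(d) At each cutoff $\ell_j$ with $j\ge1$, all genes of $\partial B$ have formulas with $|p|\le1-\delta$.

Conditions (a) and (b) fail with probability at most $\varepsilon/3+o(1)$. They imply that all the formulas mentioned exist.

Consider (c). By Proposition 8(i) with four pieces, the expected number of slots that define $W_j$ is $O(n^{12D\theta_j/\Lambda})$. For large $\Lambda$, their number is at most $\tau_j^{-1/4}$ w.h.p. Given the graph after $\ell_{j-1}$, each target has law $\omega_{\ell_{j-1}}$. It misses the window with probability $(\ell_j/\ell_{j-1})^b=O(\tau_j^4)$. By Proposition 6 and Markov's inequality, it has a formula violating the bounds with probability
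$$O\big((\ell_j/\ell_{j-1})^\zeta\tau_j^{-2}\big)=O(\tau_j^2).$$
So (c) adds $o(1)$ to the failure probability.

Consider (d). Call a gene *biased* if it has a formula with $|p|>1-\delta$ at one of these cutoffs. Since $\omega_n(u)\ge b/n$ for all $u$, Proposition 5 shows that the expected number of biased genes is at most $\varepsilon n/(3k)$ for a small constant $\delta>0$. A biased gene lies in $N_4(c)$ for at most $k$ genes $c$ that satisfy (a). So (d) adds at most $\varepsilon/3$ to the failure probability.

*Step 2: an idealized state.* Fix $T$ with $|T|\le D$, and put $A=B\cup T$. Say that $T$ *avoids* window $j$ if no gene of $\mathrm{An}_{\ell_j}(B)$ in that window belongs to $T$ or has a child in $\mathrm{An}_{\ell_j}(A)\setminus\mathrm{An}_{\ell_j}(B)$.

Under (a) and (b), $T$ avoids some window. Indeed, at the cutoff $\ell_{D+1}$ the component of $c$ in $\mathrm{An}(A)$ is a tree, and $\mathrm{An}(B)$ is a subtree. A gene that violates the condition is the point of this subtree nearest to some member of $T$. There are at most $D$ such genes, and there are $D+1$ windows.

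Suppose that $T$ avoids window $j$ and that (c) holds for this $j$. Suppose also that $|B|\le k$, that the component $\Gamma$ of $c$ in $\mathrm{An}_{\ell_j}(A)$ is a tree, and that the conclusion of Proposition 4 holds at $\ell_j$. The part of $\mathrm{An}_{\ell_j}(B)$ in the window is then the disjoint union of the trees $\mathrm{An}_{\ell_j}(a)$, $a\in W_j$. These trees influence $A$ only through their roots. Call their slots that point into $[\ell_j]$ *free*.

Condition on all choices except the targets and the signs of the free slots. The assumptions just made do not depend on those choices. So the free slots are independent, with law $\omega_{\ell_j}$ and uniform signs. By Proposition 4, the values that they carry under the flips $e\in E$ are admissible. Moreover, $x^e_A$ is a fixed function of $e$ and $x^e_{W_j}$.

Define the *ideal state* $\tilde x$ by choosing $e\in E$ uniformly and evaluating the network under that flip, with independent uniform bits placed on the free slots. The states of the genes $a\in W_j$ then become independent, with the means $p_a$ of their formulas.

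Fix a pattern on $A$. Write its indicator under flip $e$ as a multilinear function $\chi_e$ of the states of $W_j$. Its actual frequency and its ideal probability are, respectively,
$$\frac1M\sum_e\chi_e(x^e_{W_j})\qquad\text{and}\qquad\frac1M\sum_e\chi_e\big((p_a)_{a\in W_j}\big).$$
Replace $x^e_a$ by $p_a$ for one $a$ at a time. Each replacement changes the average by $M^{-1}\sum_eZ_e(x^e_a-p_a)$, where $|Z_e|\le1$ and the $Z_e$ do not depend on the free slots of the tree of $a$. Since $M\ge\tau_j^{-2}$, Proposition 7 applies. Thus, except with probability $O(n^{-D-1})$, the two quantities differ by at most $|W_j|\tau_j^{1/2}=o(1)$.

We take a union bound over $T$, $j$ and the boundedly many patterns. It remains to prove both properties of exposure for the ideal state under (a)–(d), with probability at least $2\xi$ in place of frequency at least $\xi$. We set $2\xi=(\delta/2)^k$.

*Step 3: analysis on the tree.* Fix $e$. The members of $T$ outside $\Gamma$ are now constants. The law of $\tilde x$ on $\Gamma$ is a product of factors, one for each $t\in\Gamma$, and the factor of $t$ depends only on $Q_t\cap\Gamma$. The incidence graph between these families and the genes of $\Gamma$ is a tree.

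A *solution* of some families is an assignment to their union that satisfies their rules. The genes of $\partial B$ have disjoint ancestor trees, so their states are independent. By (c) and (d), their means lie in $[-1+\delta,1-\delta]$. Hence every solution of $\{Q_t:t\in B\}$ has probability at least $2\xi$.

The same holds for every solution of a connected subcollection. Indeed, it can be extended along the tree, since each family has solutions with either value at any one member. Applied to $Q_c$, this proves the first property of exposure.

For the second property we use the following fact.

(∗) For distinct members $v,v'$ of a family, there are two solutions of it that differ at $v$ and agree outside $\{v,v'\}$.

If one of the two is the output, take a point where the rule is sensitive to the other. If both are inputs, take two points that differ only at $v'$ and have different outputs. Negate $v$ in one of them. The new output equals one of the two old outputs, which proves (∗).

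Let $\mathcal Q$ consist of the families that contain $c$, and let $U$ be their union. The *gate* of $w\in T\cap\Gamma$ is the gene of $U$ nearest to $w$ in the incidence tree. By the product form, the law of $\tilde x_T$ given $\tilde x_U$ depends only on the states of the gates. Since $c\notin T$, the gene $c$ is not a gate. We construct two solutions of $\mathcal Q$ that agree at all gates and differ at $c$.

Suppose first that each $Q\in\mathcal Q$ has a member $v_Q\ne c$ that is not a gate. Apply (∗) to $(c,v_Q)$ in each $Q$. These families meet only in $c$, so the solutions can be combined.

Otherwise, all $D$ members of some $Q\setminus\{c\}$ are gates. Each is then the gate of exactly one member of $T$, and there are no other gates. Since $T\cup\{c\}\ne Q$, some $v\in Q$ is the gate of a gene $w\ne v$. Add to $\mathcal Q$ the first family $Q'$ on the path from $v$ to $w$, and update $U$ and the gates. Now $v$ is not a gate. Exactly one of the $D\ge2$ other members of $Q'$ is a gate, so one of them, say $v'$, is not.

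Apply (∗) to $(c,v)$ in $Q$. If the two solutions differ at $v$, apply (∗) to $(v,v')$ in $Q'$. If they agree at $v$, use one solution of $Q'$ for both. Treat the other families as in the first case.

All families used belong to genes of $B$. So each of the two solutions has probability at least $2\xi$. They induce the same law of $\tilde x_T$ and opposite values of $\tilde x_c$. Therefore every function of $\tilde x_T$ differs from $\tilde x_c$ with probability at least $2\xi$. Averaging over $e$ completes the proof. ∎

We can now prove the main result. The strategy observes the native state, performs randomly chosen flips, and runs the procedure of Section 4.

**Theorem 10.** *Let $\lambda>1$ and let $\pi$ be non-freezing.*

(i) *For all $0<\gamma<1-\alpha$ and $\varepsilon>0$ there is $K$ such that, for large $n$, the flips of $K\log n$ genes chosen uniformly from the $n^\gamma$ earliest identify at least $(1-\varepsilon)n$ genes in expectation.*

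(ii) *For every $\alpha<\beta<1$, the flips of $n^\beta$ genes chosen uniformly from all genes identify $n-o(n)$ genes w.h.p.*

*In both cases no false edge or rule is output.*

**Proof.** For (i), use Proposition 8(ii) twice to find $R$ and $k$ such that a random gene $c$ has at most $R$ descendants and $|N_{2R}(c)|\le k$, except with probability $\varepsilon/2$. Apply Proposition 9 with error $\varepsilon/(4k)$.

Generate the sample by first choosing $E$ uniformly and then choosing $K\log n$ of its elements. A $\xi$-exposed gene fails to be clear with probability $O(n^D(1-\xi)^{K\log n})$, which is $o(1)$ for large $K$. Hence at most $\varepsilon n/(2k)$ genes are not clear, in expectation. Each of them equals or descends from at most $k$ of the genes $c$ above. Proposition 3 gives (i).

For (ii), choose $1-\beta<\gamma<1-\alpha$. For every fixed $K$, w.h.p. the sample contains more than $K\log n$ genes of $[n^\gamma]$, and they are uniformly distributed there. Further experiments keep clear genes clear. Since $\varepsilon$ is arbitrary, the expected number of unidentified genes is $o(n)$, and Markov's inequality applies. ∎

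By Theorem 1, the exponent in (ii) is optimal. The order $\log n$ in (i) is also optimal for small $\varepsilon$. Indeed, once its random bits are fixed, a strategy with $m$ experiments has at most $2^{mn}$ possible outputs. A fixed output is correct for $n/4$ of the genes later than $n/2$ with probability $n^{-\Omega(n)}$.

The same exponent governs partial identification when freezing is allowed.

**Theorem 11.** *Let $\lambda>1$ and $\alpha<\beta<1$. Without the non-freezing assumption, the flips of $n^\beta$ uniformly random genes identify $\Omega(n)$ genes in expectation.*

**Proof.** The assumption was used only to obtain (d). Consider the following event: $c>n/2$; the gene $c$ and three generations of its ancestors form a complete $D$-ary tree in $(n/4,n]$; and no other slot points into this tree. Its probability is bounded away from 0, since each slot hits such a tree with probability $O(1/n)$. On this event the tree is $B$, and $c$ has no descendants.

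Given the tree and the event, the other slots are independent and are conditioned only on missing $B$. W.h.p. the expansions of the $D^4$ slots leaving $B$, down to the cutoff $\ell_{D+1}$, involve $n^{O(\theta)}$ slots. For small $\theta$ they can therefore be coupled w.h.p. with independent formulas of laws $\mathcal F_t$, where $t=\Omega(n)$.

Make the substitution from the proof of Proposition 5 at this cutoff. The conditional mean of $P'$, given the formula at any of the cutoffs $\ell_j$, is the mean of that formula. So the same $P'$ approximates all these means. Hence (d) holds with conditional probability at least $\Pr[|P|\le1-2\delta]^{D^4}-o(1)$, which is bounded away from 0 for small $\delta$.

These bounds do not depend on $k$ or $\theta$. Choosing $k$ large, we find that a random gene is exposed and has no descendants with probability bounded away from 0. The sampling argument of Theorem 10 completes the proof. ∎

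## 6. Special cases

Let $\phi_k$ be the probability that $g\sim\pi$ becomes constant when $k$ random arguments are fixed to random values. Then
$$\phi(z)-z=\sum_{k=1}^{D-1}\binom Dkz^k(1-z)^{D-k}\Big(\phi_k-\frac kD\Big),\qquad\lambda=D(1-\phi_{D-1}).$$
So if $\phi_k<k/D$ for $0<k<D$, then $\lambda>1$ and $\pi$ is non-freezing.

**Proposition 12.** *For every $D\ge2$, Theorem 10 applies to the uniform distribution on the rules with $D$ essential inputs. For $b=1$, the exponent $\alpha$ is $5/6$ if $D=2$, $109/171$ if $D=3$, and $(2+o(1))/D$ as $D\to\infty$.*

**Proof.** For $D=2$ there are eight rules of AND type and two parities. Thus $\phi_1=2/5$ and $\lambda=6/5$.

For $D\ge3$, the fraction of functions with an inessential input is at most $D2^{-2^{D-1}}\le3/16$. With $j=D-k$, we get $\phi_k\le\frac{16}{13}2^{1-2^j}$. For $j=1$ this is $8/13<2/3\le k/D$. For $j\ge2$ it is less than $1/(j+1)\le k/D$.

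The average sensitivities of the 256 functions of three variables sum to 384. The 38 functions with an inessential input contribute 42, so $\lambda=342/218$ for $D=3$. In general, the mean sensitivity of all functions is $D/2$, and removing those with an inessential input changes it by $o(1)$. ∎

A simple family shows the whole transition. Let $D=3$ and $b=1$, and let each rule be an AND with probability $a>0$ and a majority otherwise. Then
$$\phi_1=a/2,\qquad\phi_2=1/2+a/4,\qquad\lambda=3/2-3a/4.$$
Identifying almost all genes with experiments of bounded cost therefore takes $n^{4/(6-3a)+o(1)}$ experiments for $a<2/3$, and $\Theta(n^3)$ experiments for $a>2/3$. At $a=2/3$ the exponent jumps from 1 to 3.

## 7. Concluding remarks

For typical acyclic networks, the cost of identification depends on how strongly the rules amplify a perturbation. In the chaotic non-freezing case, almost all of the network is found without false edges, using fewer than the $O(n)$ experiments that [1] set as a budget.

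The results are asymptotic, and they assume exact measurements and no cycles. They do not give the cost of identifying the last $o(n)$ genes, some of which are almost always silent. For $\lambda=1$ we have only the lower bound of Theorem 1. This case deserves further study, since many published boolean models of real networks have sensitivity close to 1 [4].

## References

[1] T. Akutsu, S. Kuhara, O. Maruyama, S. Miyano, Identification of genetic networks by strategic gene disruptions and gene overexpressions under a boolean model, Theoret. Comput. Sci. 298 (2003) 235–251.

[2] T. Akutsu, S. Miyano, S. Kuhara, Identification of genetic networks from a small number of gene expression patterns under the Boolean network model, Pacific Symp. Biocomput. 4 (1999) 17–28.

[3] N. Broutin, O. Fawzi, Longest path distance in random circuits, Combin. Probab. Comput. 21 (2012); arXiv:1101.5547.

[4] B.C. Daniels et al., Criticality distinguishes the ensemble of biological regulatory networks, Phys. Rev. Lett. 121 (2018) 138102.

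[5] B. Derrida, Y. Pomeau, Random networks of automata: a simple annealed approximation, Europhys. Lett. 1 (1986) 45–49.

[6] N. Guelzim, S. Bottani, P. Bourgine, F. Képès, Topological and causal structure of the yeast transcriptional regulatory network, Nature Genet. 31 (2002) 60–63.

[7] T.E. Ideker, V. Thorsson, R.M. Karp, Discovery of regulatory interactions through perturbation: inference and experimental design, Pacific Symp. Biocomput. 5 (2000).

[8] D. Katz, K. Shanmugam, C. Squires, C. Uhler, Size of interventional Markov equivalence classes in random DAG models, Proc. AISTATS, 2019; arXiv:1903.02054.

[9] S.A. Kauffman, Metabolic stability and epigenesis in randomly constructed genetic nets, J. Theoret. Biol. 22 (1969) 437–467.

[10] S. Liang, S. Fuhrman, R. Somogyi, REVEAL, a general reverse engineering algorithm for inference of genetic network architectures, Pacific Symp. Biocomput. 3 (1998) 18–29.

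[11] J.F. Lynch, Critical points for random Boolean networks, Physica D 172 (2002) 49–64.

[12] P. Savický, Random Boolean formulas representing any Boolean function with asymptotically equal probability, Discrete Math. 83 (1990) 95–103.

[13] C. Seshadhri, Y. Vorobeychik, J.R. Mayo, R.C. Armstrong, J.R. Ruthruff, Influence and dynamic behavior in random Boolean networks, Phys. Rev. Lett. 107 (2011) 108701.
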